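# Iterative Teaching by Hard Labels: Exponential Teachability at One Bit per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

We study label synthesis teaching, in which inputs are drawn at random and a teacher steers a gradient learner only through their labels. The known guarantee of exponential teachability needs a convex loss and real labels of unbounded precision. We show that the hard labels 0 and 1 suffice, without convexity or interpolation, if the teacher draws the inputs before labeling them. Some look-ahead is provably necessary. For logistic regression and deep smooth networks with $p$ parameters, trained on fresh inputs with a small learning rate, the least error after $T$ steps is $2^{-(1+o(1))T/p}$ for almost every initialization and target. This matches the counting bound. For logistic regression on any finite spanning pool, we also give a single-pass algorithm that teaches every target at an exponential mean-square rate.

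## 1 Introduction

Machine teaching [1] asks how little data a teacher needs to bring a learner to a known target. In iterative machine teaching [2] the learner runs gradient descent, and the cost is the number of steps needed to come within $\epsilon$ of the target $w^*$. The learner is *exponentially teachable* (ET) if $O(\log\frac1\epsilon)$ steps suffice.

Liu et al. [3] introduced label synthesis teaching (LAST), where the inputs are random and only the labels are designed. Their main result [3, Theorem 1] proves ET for convex Lipschitz losses under interpolation and order-1 strong convexity. Its teacher uses a real label to multiply the gradient by $c_1\|w^t-w^*\|$, so that the steps shrink with the error. Their experiments also use one-hot labels and neural learners, but the theorem covers neither. Lower bounds and weaker assumptions on the learner are listed there as open problems.

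Hard labels rule out this mechanism. With learning rate $\eta$, both available steps have length of order $\eta$, however close the learner is to the target. High accuracy must therefore come from cancellation among many long steps. We show that such cancellation can be arranged.

- **Nonconvex learners.** Hard labels give ET for every analytic model that satisfies a rank condition and a connectivity condition (Theorem 1).
- **The optimal rate.** For logistic regression and deep tanh, sigmoid or SiLU networks, $(1+o(1))\,p\log_2\frac1\epsilon$ hard labels are sufficient and, for almost every target, necessary (Theorem 2). The leading term involves no condition number.
- **Finite pools.** For logistic regression, the mean-square conclusion of [3, Theorem 1] holds with hard labels, for every spanning pool and every target (Theorem 3).

Our teacher sees the random inputs in advance, whereas the greedy teacher of [3] does not. It never selects, reorders or alters them. Proposition 1 shows that hard labels cannot give ET without look-ahead.

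## 2 Related Work

**Machine teaching.** The ET guarantees of [2] synthesize or rescale inputs. Data hallucination teaching [4] proves the bound of [3, Theorem 1] under the same assumptions by rescaling inputs. Later work treats one-shot teaching with a synthesized example [5] and nonparametric learners [6]. Controlled descent training [7] uses real label perturbations as a control. To our knowledge, none of this work gives ET with hard labels on random inputs.

**Random subset sums.** The best signed sum of $T$ random numbers is exponentially small [8, 9], and similar results hold for random vectors [10]. We borrow Lueker's idea [9] of tracking the volume of a set that nearly doubles with each term, and the second moment method used in [8, 10]. Those results concern sums of fixed vectors. Here each label changes all later gradients, by far more than the desired accuracy, so one cannot linearize the whole trajectory. Our finite-pool analysis uses a variable-step form of the perceptron cycling theorem [11], which we prove.

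**Geometry of network training.** Orbits of gradient fields of networks are studied in [12]. Linear independence of the parameter derivatives is known for shallow sigmoid networks [13] and deep tanh networks [14]. We derive the version we need from Ax's theorem [15].

## 3 Hard-Label Synthesis Teaching

**Teaching protocol.** The learner has a logit $f(w,x)$, with $w\in\mathbb R^p$ and $x\in\mathbb R^d$. It runs SGD on the cross-entropy loss with labels $y\in\{0,1\}$ and a constant learning rate $\eta$. Write $\varsigma(z)=1/(1+e^{-z})$ and $\nabla=\nabla_w$. The update is $w^t=\Phi_{x^t,y^t}(w^{t-1})$, where
$$
\Phi_{x,y}(w)=w+\eta\,s_y(w,x),\qquad s_y(w,x)=\big(y-\varsigma(f(w,x))\big)\nabla f(w,x).
$$
The inputs $x^1,x^2,\dots$ are independent, with a common law $P$ of compact support $\mathcal X$. The teacher knows $f$, $\eta$, $w^0$ and $w^*$. Logistic regression (LR) is the case $f=\langle w,x\rangle$.

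**Teaching objective.** We use the general LAST objective of [3, Section 3.1] under its one-hot constraint:
$$
\mathcal E_T=\min_{y^1,\dots,y^T\in\{0,1\}}\|w^T-w^*\|.
$$
This is a function of the random inputs $x^1,\dots,x^T$.

### 3.1 The Role of Look-Ahead

Call a teacher *online* if it chooses $y^t$ without seeing the inputs after $x^t$. Greedy LAST is online.

**Proposition 1 (Error floor of online teaching).** *Consider LR with $d\ge2$, $\|x\|\le1$ and $\mathbb E\,xx^\top\succ0$. There is $c=c(P,w^*)>0$ such that every online hard-label teacher has $\Pr(\|w^T-w^*\|\ge c\eta)\ge c$ for all $T\ge1$ and $0<\eta\le4$.*

### 3.2 Backward Teaching Policy

#### 3.2.1 Teaching Linear Learners

For LR the teacher plans a trajectory that ends exactly at $w^*$.

> **Algorithm 1 (Backward LAST).**
> 1. Draw $x^1,\dots,x^T$ and set $v^T=w^*$.
> 2. For $t=T,\dots,1$, set $y^t=\mathbf 1\{\langle v^t,x^t\rangle\ge0\}$ and solve $\Phi_{x^t,y^t}(v^{t-1})=v^t$ for $v^{t-1}$.
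> 3. Feed $(x^1,y^1),\dots,(x^T,y^T)$ to the learner.

Each equation in step 2 is scalar, because $v^{t-1}-v^t$ is a multiple of $x^t$. The plan need not start at $w^0$. We will show that it stays bounded and attracts the learner's trajectory.

#### 3.2.2 Teaching Neural Learners

Suppose that $f$ is real analytic on $\mathbb R^p\times\mathbb R^d$ and that $P$ has a density. Put $M(w)=\mathbb E\,\nabla f(w,x)\nabla f(w,x)^\top$.

- A point $w$ is **nondegenerate** if $1,\partial_{w_1}f(w,\cdot),\dots,\partial_{w_p}f(w,\cdot)$ are linearly independent functions. Equivalently, $\operatorname{Cov}(\nabla f(w,x))\succ0$. This condition is open and implies $M(w)\succ0$.
- Two points are **linked** if they are joined by finitely many integral curves of fields $w\mapsto M(w)v$, with $v\in\mathbb R^p$. This is an equivalence relation.

By a *network* we mean
$$
z^1=W^1x+b^1,\qquad z^{l+1}=W^{l+1}\sigma(z^l)+b^{l+1},\qquad f=\langle a,\sigma(z^L)\rangle .
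$$
Here $L\ge1$, the input dimension and all hidden widths are at least 2, and $\sigma$ is $\tanh$, $\varsigma$ or the SiLU $z\varsigma(z)$. All parameters are trained. The hidden biases may be omitted. As in the MLP of [3], there is no output bias.

**Proposition 2 (Connectivity).** *For LR every point is nondegenerate. For a network, the nondegenerate points form an open set of full measure. In both cases any two nondegenerate points are linked, and there are nondegenerate points with $\sup_{\mathcal X}|f(w,\cdot)|$ arbitrarily small.*

### 3.3 Theoretical Guarantees and Justifications

**Theorem 1 (Exponential teachability with hard labels).** *Let $f$ be analytic and let $P$ have a density. Suppose that $w^0$ and $w^*$ are both linked to a nondegenerate point $w^\circ$, and set*
$$
h=-\log_2\varsigma\Big(\sup_{x\in\mathcal X}|f(w^\circ,x)|\Big)\in(0,1].
$$
*For every $\delta\in(0,1)$ there are $\eta_0,c,C>0$ with the following property. If $0<\eta\le\eta_0$, $0<\epsilon<1$ and*
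$$
T\ \ge\ (1+\delta)\,\frac ph\,\log_2\frac1\epsilon+\frac C\eta ,
$$
*then $\Pr(\mathcal E_T\le\epsilon)\ge1-\delta-Te^{-c/\eta}$.*

The constants depend on $f,P,w^0,w^*,w^\circ,\delta$, but not on $\eta,\epsilon,T$. A term of order $1/\eta$ is unavoidable when $w^0\ne w^*$ and $\epsilon$ is small, because steps near $w^0$ have length $O(\eta)$.

The proof follows, backward in time, a set of states from which the $\epsilon$-ball around $w^*$ can be reached. We keep this set near $w^\circ$, where short blocks of updates are almost translations. Its volume grows by a factor close to $2^h$ per step, until one of the trajectories from $w^0$ is likely to hit it. We compare the blocks with translations in total variation, so the comparison is valid for arbitrarily fine sets.

**Theorem 2 (Optimal teaching rate).** *Consider LR or a network, and let $P$ have a density. For horizon $T$ use a learning rate $\eta_T$ with $T\eta_T\to\infty$ and $\eta_T\log T\to0$, for example $\eta_T=T^{-1/2}$.*

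1. *For all nondegenerate $w^0,w^*$ and all $\delta>0$, we have $\Pr\big(\mathcal E_T\le2^{-(1-\delta)T/p}\big)\to1$.*
2. *For every $w^0$ and almost every $w^*$, almost surely $\mathcal E_T\ge T^{-2/p}\,2^{-T/p}$ for all large $T$.*

*Hence $\frac1T\log_2\frac1{\mathcal E_T}\to\frac1p$ in probability, for almost every pair $(w^0,w^*)$.*

The last theorem returns to the finite pools and mean-square criterion of [3]. Its learning rate need not be small.

**Theorem 3 (Exponential teachability on any pool).** *Consider LR, with $P$ uniform on a finite pool of vectors of norm at most 1 that spans $\mathbb R^d$. For all $w^0,w^*\in\mathbb R^d$ and $0<\eta\le4$ there are $C<\infty$ and $\rho<1$ such that Algorithm 1 satisfies*
$$
\mathbb E\|w^T-w^*\|^2\le C\rho^T\qquad\text{for all }T.
$$

**Remark 1 (Scope of the guarantees).** The target need not minimize any training loss. Theorems 1 and 2 concern the best label sequence and give no efficient way to find it. They also apply to one pass over a pool of $n\ge T$ independent draws from $P$. Sampling that pool with replacement adds at most $T^2/(2n)$ to the failure probability. Theorem 3 is algorithmic, but we do not claim that its rate is optimal.

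## 4 Additional Discussions

**Teaching as communication.** Liu et al. [3] describe teaching as sending $w^*$ through a constrained channel, with the learning algorithm as decoder. Specifying $p$ bounded coordinates to accuracy $\epsilon$ takes about $p\log_2\frac1\epsilon$ bits, and a hard label carries at most one. Theorem 2 says that plain SGD is, to first order, as good a decoder as any.

**Open problems.** We do not know whether the optimal rate can be attained in polynomial time, or on a fixed finite pool. Our proofs do not cover more than two classes, ReLU activations or a trained output bias.

## 5 Concluding Remarks

A teacher that plans ahead needs neither real-valued labels nor convexity to achieve ET. On fresh inputs, the hard-label teaching cost of LR and of deep smooth networks is determined to first order by the number of parameters.

# Appendix

## A Proof of Proposition 1

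Let $b=\frac12\lambda_{\min}(\mathbb E\,xx^\top)$. For each unit vector $u$ we have $\mathbb E\operatorname{dist}(x,\mathbb Ru)^2\ge2b$. Hence $\operatorname{dist}(x,\mathbb Ru)\ge b$ with probability at least $b$.

For an online teacher, $e=w^{T-1}-w^*$ is independent of $x^T$. Take $u$ parallel to $e$, or arbitrary if $e=0$. The last step is $\lambda x^T$ for some scalar $\lambda$, and on the event above
$$
\|e+\lambda x^T\|\ge b\max\{|\lambda|,\|e\|\}.
$$
If $\|e\|\le1$, both labels give $|\lambda|\ge\eta\,\varsigma(-\|w^*\|-1)$. Otherwise $\|e\|\ge\eta/4$. ∎

## B Proof of Proposition 2

At a nondegenerate point the columns of $M$ form a basis. By the inverse function theorem, compositions of their flows cover a neighborhood of that point. So any two points in one component of the nondegenerate set are linked. For LR this set is $\mathbb R^d$ and $f(0,\cdot)=0$, which proves the claims.

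For a network, let $Z$ be the set of parameters at which the rows of some $W^l$ are $\mathbb Q$-linearly dependent, or some $W^l$ has a zero column. It is a countable union of subspaces of codimension at least 2.

**Nondegeneracy.** We show that $w\notin Z$ is nondegenerate if no entry of $a$ vanishes. We use Ax's theorem [15] in the following form. *If holomorphic germs $g_1,\dots,g_N$ in one variable are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(g_1,\dots,g_N,e^{g_1},\dots,e^{g_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.*

Fix $w\notin Z$. For almost every $v\in\mathbb R^d$, the entries of $W^1v$ are $\mathbb Q$-independent. Restrict to the line $x=sv$. Let $\mathbb K_l$ be the field of germs generated over $\mathbb C$ by $s$ and all $e^{z^k_j}$ with $k\le l$. The entries of $z^{l+1}$ lie in $\mathbb K_l$. We prove two statements by induction on $l$.

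- $(\mathrm I_l)$ The $z^k_j$ with $k\le l$ are $\mathbb Q$-independent modulo constants.
- $(\mathrm J_l)$ The function $1$ and all the $\sigma(z^l_j)$ and $\sigma'(z^l_j)$ are linearly independent over $\mathbb K_{l-1}$.

The choice of $v$ gives $(\mathrm I_1)$. Given $(\mathrm I_l)$, Ax's theorem shows that the listed generators of $\mathbb K_l$ are algebraically independent. Put $t_j=\tanh z_j^l$ for the tanh network and $t_j=\varsigma(z_j^l)$ otherwise. The $t_j$ are then algebraically independent over $\mathbb K_{l-1}$. The pair $(\sigma,\sigma')$ equals $(t,1-t^2)$, $(t,t-t^2)$ or $(zt,\,t+z(t-t^2))$. Its entries have degrees exactly 1 and 2 in $t$, which gives $(\mathrm J_l)$.

Next, a relation violating $(\mathrm I_{l+1})$ gives $r^\top W^{l+1}\sigma(z^l)\in\mathbb K_{l-1}$ for a rational vector $r$, which is nonzero by $(\mathrm I_l)$. Then $(\mathrm J_l)$ forces $r^\top W^{l+1}=0$, contrary to $w\notin Z$. This completes the induction.

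Now let a dot denote the derivative in a parameter direction $\dot w$, and suppose that $\dot f$ is constant in $x$. The entries of $\dot z^l$ lie in $\mathbb K_{l-1}$, and
$$
\dot f=\sum_j\big(\dot a_j\sigma(z_j^L)+a_j\dot z_j^L\sigma'(z_j^L)\big),
$$
$$
\dot z_i^{l+1}=\dot b_i^{l+1}+\sum_j\big(\dot W^{l+1}_{ij}\sigma(z_j^l)+W^{l+1}_{ij}\dot z_j^l\sigma'(z_j^l)\big).
$$
By $(\mathrm J_L)$ we have $\dot a=0$ and $\dot z^L=0$. If $\dot z^{l+1}=0$, then $(\mathrm J_l)$ and the absence of zero columns give $\dot b^{l+1}=0$, $\dot W^{l+1}=0$ and $\dot z^l=0$. Finally $s\dot W^1v+\dot b^1\equiv0$ for almost every $v$. Hence $\dot w=0$.

**Linking.** Fix the signs of the entries of $a$. This defines a convex open region. Any two nondegenerate points in it can be perturbed slightly so that the segment between them avoids $Z$. So they are linked.

Take a point outside $Z$ at which $a_j$ is the only vanishing entry of $a$. Let $e$ be the coordinate vector of $a_j$. The $a_j$-component of $M(w)e$ there is $\mathbb E\,\sigma(z_j^L)^2$, which is positive by $(\mathrm J_L)$ and analyticity. The flow of $M(\cdot)e$ therefore carries an open subset of one region diffeomorphically into the adjacent region. Nondegenerate points have full measure, so the flow links two of them. Thus all regions are linked.

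Finally, multiplying $a$ by $\gamma>0$ multiplies each parameter derivative by $1$ or $\gamma$, and so preserves nondegeneracy. It also multiplies $f$ by $\gamma$. ∎

## C Proof of Theorem 1

We write $|A|$ for Lebesgue measure and $B_R$ for the closed ball of radius $R$ about the origin.

### C.1 Two standard facts

**Lemma 1.** *Let $g_n\to g$ in $C^1$ on compact sets, where $g:\mathbb R^N\to\mathbb R^q$ has surjective derivative almost everywhere. Let $\mu$ be a finite measure with a density. Then $g_*\mu$ has a density, and $(g_n)_*\mu\to g_*\mu$ in total variation.*

*Proof.* Near almost every point, $g$ can be completed by $N-q$ coordinates to a diffeomorphism whose derivative is close to a fixed invertible matrix. Up to an arbitrarily small error in total variation, $\mu$ is a finite sum of measures with continuous densities compactly supported in such balls. On each ball the completed $g_n$ is also a diffeomorphism for large $n$. The change of variables formula and Scheffé's lemma give $L^1$ convergence of the image densities. Now project to $\mathbb R^q$. ∎

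**Lemma 2 (Local limit theorem).** *Let $\mu$ be a centered, compactly supported law on $\mathbb R^q$ with covariance $\Gamma\succ0$. Suppose that some $\mu^{*j}$ has a nonzero absolutely continuous part. Then for each $R$, uniformly over Borel sets $A\subset B_R$,*
$$
k^{q/2}\mu^{*k}(A)=\det(2\pi\Gamma)^{-1/2}|A|+o(1)\qquad(k\to\infty).
$$

*Proof.* Write $\mu^{*j}=\nu+\nu'$ with $\nu,\nu'\ge0$, where $\nu$ has a bounded density and mass $b\in(0,1)$. Let $k=lj+i$ with $0\le i<j$, and expand $\mu^{*k}=\mu^{*i}*(\nu+\nu')^{*l}$. The terms with fewer than two factors $\nu$ have exponentially small total mass. The Fourier transform of the rest is bounded by
$$
l^2|\hat\nu|^2(|\hat\nu|+1-b)^{l-2}.
$$
Fix a small $t_0>0$. Since $\hat\nu\in L^2$ and $\sup_{\|t\|\ge t_0}|\hat\nu(t)|<b$, this bound has exponentially small integral over $\|t\|\ge t_0$. On $\|t\|\le t_0$ the transform equals $\hat\mu(t)^k$ up to an exponentially small error, and $\hat\mu(t)=1-\frac12t^\top\Gamma t+O(\|t\|^3)$. Fourier inversion shows that the rest has density $k^{-q/2}(\det(2\pi\Gamma)^{-1/2}+o(1))$, uniformly on $B_R$. ∎

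### C.2 Coarse steering

Put $\alpha=\delta^2/9$. We will choose constants $R,m,\beta,k$ in that order, and $\eta_0$ last. Every statement below is for sufficiently small $\eta$.

Choose $r\in(0,1)$ so that $M\succ0$ on the closed $r$-ball about $w^\circ$. Let $\mathcal K$ be a closed ball containing the 2-neighborhood of the linking curves. By the contraction principle, $\Phi_{x,y}$ has a smooth right inverse on $\mathcal K$ of the form
$$
w\mapsto w-\eta s_y(w,x)+O(\eta^2).
$$
We call it a *backward step*. Forward and backward steps have derivative $I+O(\eta)$, uniformly on $\mathcal K\times\mathcal X$.

We use the coordinate $\xi=(w-w^\circ)/\eta$. In it, all steps from $\mathcal K$ have length at most a constant $D$. For a block of inputs $x_1,\dots,x_m$ and a word $y\in\{0,1\}^m$, let $F_y$ be the composed forward map in this coordinate. Let $G_y$ be the composed backward map, so that $F_yG_y=\mathrm{id}$. For fixed $m$, as $\eta\to0$,
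$$
F_y(\xi)\to\xi+S_y,\qquad G_y(\xi)\to\xi-S_y,\qquad S_y:=\sum_{j=1}^m s_{y_j}(w^\circ,x_j).\tag{1}
$$
The convergence is $C^1$ in $(\xi,x_1,\dots,x_m)$ on compact sets. Indeed, one forward step is $\xi+s_y(w^\circ+\eta\xi,x)$, and the implicit function theorem applies to it at $\eta=0$.

The next two lemmas hold for forward steps and for backward steps, driven by independent inputs. Labels may be randomized, since we only need a good label sequence to exist.

**Lemma 3 (Transport).** *Starting from $w^0$ or $w^*$, there is a labeling rule that runs for a deterministic number $O(1/\eta)$ of steps and, with probability at least $1-\alpha$, stays in $\mathcal K$ and ends within $r/2$ of $w^\circ$.*

*Proof.* Consider a piece of the linking curve with field $M(\cdot)v$. Choose $y=1$ with probability $\varsigma(f)\pm\kappa\langle v,\nabla f\rangle$, with the plus sign for forward steps and the minus sign for backward steps. For a small fixed $\kappa>0$ this lies in $[0,1]$ on $\mathcal K\times\mathcal X$. The mean step is $\eta\kappa M(w)v+O(\eta^2)$. Over $O(1/\eta)$ steps the martingale part has variance $O(\eta)$. By Doob's and Gronwall's inequalities, the path converges uniformly in probability to the piece. Concatenate the pieces. ∎

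Put $n_\eta=\lfloor r/(2D\eta)\rfloor$.

**Lemma 4 (Homing).** *There are constants $R,c,C$ and a labeling rule with the following properties.*

1. *Let $\|\xi_0\|\le r/(2\eta)$ and $t\ge C/\eta$. With probability at least $1-\alpha-te^{-c/\eta}$, the path stays in $B_{r/\eta}$ up to time $t$ and $\xi_t\in B_R$.*
2. *Let $\|\xi_0\|\le\eta^{-1/2}$, and let $\tau$ be the hitting time of $B_R$. Then $\mathbb E\min(\tau,n_\eta)\le C\|\xi_0\|$ and $\Pr(\tau>n_\eta)\le e^{-c/\eta}$.*

*Proof.* Let $u=\xi/\|\xi\|$. Choose the label for which $s_y$ (forward) or $-s_y$ (backward) has nonpositive inner product with $u$. That inner product is $-|y-\varsigma(f)|\,|\langle u,\nabla f\rangle|$. By compactness and $M\succ0$, its mean is at most $-2c_1$ on $B_{r/\eta}$, for some constant $c_1>0$. We also have
$$
\|\xi+s\|\le\|\xi\|+\langle u,s\rangle+\frac{\|s\|^2}{2\|\xi\|}.
$$
So there is $R_0$ such that the mean increment of $\|\xi\|$ is at most $-c_1$ whenever $R_0\le\|\xi\|\le r/\eta$.

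The increments are bounded. Hence there are $\theta>0$ and $\gamma<1$ such that $V_t=e^{\theta\|\xi_t\|}$ satisfies $\mathbb E[V_{t+1}\mid\xi_t]\le\gamma V_t$ in that range. On all of $B_{r/\eta}$ it satisfies $\mathbb E[V_{t+1}\mid\xi_t]\le\gamma V_t+C_1$.

Let $\zeta$ be the exit time from $B_{r/\eta}$. Iterating gives
$$
\mathbb E[V_t\mathbf 1_{\zeta\ge t}]\le\gamma^tV_0+\frac{C_1}{1-\gamma}.
$$
Markov's inequality yields $\Pr(\zeta=t)\le e^{-c/\eta}$ for each $t$. For $t\ge C/\eta$ the right side is bounded by a constant, so a large $R\ge R_0$ gives part 1.

In part 2 the path cannot exit $B_{r/\eta}$ by time $n_\eta$. The processes $\|\xi_t\|+c_1t$ and $\gamma^{-t}V_t$, stopped at $\min(\tau,n_\eta)$, are nonnegative supermartingales. Optional stopping gives the two bounds. ∎

Each step has derivative $I+O(\eta)$. So there is a constant $\Lambda\ge1$ such that a composition of at most $n_\eta$ backward steps in $\mathcal K$ is $\Lambda$-Lipschitz and has Jacobian at least $1/\Lambda$. Put $R_1=R+\Lambda$.

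### C.3 Growing the set of good states

Call a set *good at time $t$* if from each of its points some labels for $x^{t+1},\dots,x^T$ lead to within $\epsilon$ of $w^*$. Subsets and unions of sets good at time $t$ are good at time $t$. A backward step with input $x^t$ and either label turns such a set into one that is good at time $t-1$. We read the inputs in the order $x^T,x^{T-1},\dots$, and extend this sequence to nonpositive times so that the construction is always defined.

**Lemma 5 (Growth).** *There are constants $m$ and $\beta>0$ with the following property. Let $A_0\subset B_{R_1}$ be a compact good set of positive volume, independent of the unread inputs. Put*
$$
Q=m+h^{-1}\max\{0,\log_2(\beta/|A_0|)\}.
$$
*There is a procedure that reads inputs until a stopping time, and then either aborts or returns a good set $A\subset B_{R_1}$ with $|A|\ge\beta$. It reads more than $(1+\delta)Q$ inputs with probability at most $4\alpha/\delta$. It aborts within its first $T$ inputs with probability at most $Te^{-c/\eta}$.*

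*Proof.* While the current set $A\subset B_{R_1}$ has $|A|<\beta$, we run the following cycle. Implied constants do not depend on $m$, and ties are broken in a fixed order.

**Many short words.** Read $m$ inputs. Given these, draw labels independently with $\Pr(y_j=1)=\varsigma(f(w^\circ,x_j))$. The terms of $S_y$ are then independent and centered, so $\|S_y\|\le D\sqrt{2m}$ with probability at least $\frac12$. Each word has probability at most $2^{-hm}$. Hence at least $2^{hm}/2$ words satisfy this bound. Greedy selection among them gives a nonempty family $Y$ with pairwise Hamming distance at least $p$ and
$$
\#Y\ge\frac{2^{hm}}{2(m+1)^p}.
$$
Put $A'=\bigcup_{y\in Y}G_yA$. By (1), $A'\subset B_{O(\sqrt m)}$ and $|G_yA|\ge\frac34|A|$ for every $y$.

**Small overlaps.** Fix any two words $y,y'$ at distance at least $p$. Then $S_{y'}-S_y$ is a sum of at least $p$ terms $\pm\nabla f(w^\circ,x_j)$. By nondegeneracy, the image of $x\mapsto\nabla f(w^\circ,x)$ lies in no affine hyperplane. Therefore
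$$
\operatorname{span}\{\partial_v\nabla f(w^\circ,x):x,v\in\mathbb R^d\}=\mathbb R^p,\tag{2}
$$
where $\partial_v$ is the derivative in the input along $v$. Choosing a basis among these vectors shows that $S_{y'}-S_y$, as a function of the inputs, has surjective derivative somewhere. By analyticity this holds almost everywhere.

By Lemma 1 and (1), the law of $F_{y'}G_y\xi$ tends in total variation to that of $\xi+S_{y'}-S_y$, which is a translate of a fixed density. The convergence is uniform over $\xi\in B_{R_1}$, as one sees by applying Lemma 1 along sequences $\eta_n\to0$, $\xi_n\to\xi$. Consequently $\Pr(F_{y'}G_y\xi\in A)$ is uniformly as small as we wish once $\beta$ and $\eta$ are small. The Jacobian of $G_y$ is at most 2, so
$$
\mathbb E\,|G_yA\cap G_{y'}A|\le2\int_A\Pr(F_{y'}G_y\xi\in A)\,d\xi .
$$
There are at most $4^m$ pairs. Given $m$, we can therefore fix $\beta$ so that, with probability at least $1-\alpha$, the overlaps of all pairs at distance at least $p$ sum to at most $|A|/4$. On that event $|A'|\ge\frac12\#Y\,|A|$. In every case $|A'|\ge\frac12|A|$.

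**Return.** Cover $A'$ by $O(m^{p/2})$ closed unit balls, and keep the part of $A'$ in the ball that contains the most volume. Apply the backward homing rule to the center of that ball, and move the kept set with the same labels. Stop when the center enters $B_R$. Abort if this has not happened after $n_\eta$ steps. In either case the resulting set $A''$ has $|A''|\ge c\,m^{-p/2}|A'|$. Without an abort, $A''\subset B_{R_1}$, and $A''$ is the next current set.

By Lemma 4(2), the return takes $O(\sqrt m)$ steps on average and aborts with probability at most $e^{-c/\eta}$. A union bound over the first $T$ cycles gives the claimed abort probability.

**Accounting.** Let $t_i\ge m$ be the length of cycle $i$. Define its gain and deficit by
$$
g_i=\min\Big\{m,\ \frac1h\log_2\frac{|A''|}{|A|}\Big\},\qquad\Delta_i=t_i-g_i\ge0 .
$$
Given the past, $g_i\ge m-O(\log m)$ with probability at least $1-\alpha$, and always $g_i\ge-O(\log m)$. Thus
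$$
\mathbb E[\Delta_i\mid\text{past}]\le\alpha m+O(\sqrt m)\le2\alpha m,
$$
once $m$ is fixed large enough.

Let $N$ be the number of cycles, truncated at an arbitrary integer. Before the last cycle the volume is below $\beta$, so $\sum_{i\le N}g_i\le Q$. With $\Delta=\sum_{i\le N}\Delta_i$, this gives
$$
mN\le\sum_{i\le N}t_i\le Q+\Delta .
$$
It follows that $\mathbb E\Delta\le2\alpha m\,\mathbb EN\le2\alpha(Q+\mathbb E\Delta)$. The truncated $\Delta$ is bounded and $\alpha\le\frac14$, so $\mathbb E\Delta\le4\alpha Q$. By monotone convergence the same bound holds without truncation, and the procedure terminates almost surely. Markov's inequality gives $\Pr(\Delta>\delta Q)\le4\alpha/\delta$. ∎

### C.4 Hitting a set of fixed volume

**Lemma 6 (Hitting).** *There is $k$ such that, for all $\xi\in B_{R_1}$ and all Borel sets $A\subset B_{R_1}$ with $|A|\ge\beta$,*
$$
\Pr\big(F_y\xi\in A\text{ for some }y\in\{0,1\}^k\big)\ge1-\alpha .
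$$

*Proof.* Given the $k$ inputs, draw two words $y,y'$ with all labels independent, the $j$-th label of each having mean $\varsigma(f(w^\circ,x_j))$. Let $Z=\Pr(F_y\xi\in A\mid\text{inputs})$. By the Cauchy–Schwarz inequality,
$$
\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}=\frac{\Pr(F_y\xi\in A)^2}{\Pr(F_y\xi\in A,\ F_{y'}\xi\in A)}.\tag{3}
$$
The pair $(S_y,S_{y'})$ is a sum of $k$ independent, identically distributed, bounded, centered vectors. Their covariance is $\operatorname{diag}(\Gamma,\Gamma)$, where $\Gamma=\mathbb E\,\varsigma'(f)\nabla f\nabla f^\top\succ0$ is evaluated at $w^\circ$.

Consider the vectors $\partial_v(s_i,s_{i'})(w^\circ,x)$, for $i,i'\in\{0,1\}$ and $x,v\in\mathbb R^d$. Since $s_1-s_0=\nabla f$, their span contains all $(\partial_v\nabla f,0)$ and $(0,\partial_v\nabla f)$. By (2) the span is $\mathbb R^{2p}$. A basis chosen among these vectors specifies a pattern of $2p$ label pairs. If $(y,y')$ contains this pattern as a block, then $(S_y,S_{y'})$ has surjective derivative in the inputs somewhere, hence almost everywhere. Disjoint blocks show the pattern independently with a fixed positive probability. So the pattern is absent with probability $O(e^{-ck})$.

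Apply Lemma 1 to each pair of words containing the pattern, with the input density weighted by the probability of that pair. This has two consequences.

- Lemma 2 applies to $(S_y,S_{y'})$ and to $S_y$.
- For fixed $k$ and small $\eta$, the law of $(F_y\xi,F_{y'}\xi)$ is within $O(e^{-ck})$ in total variation of the law of $(\xi+S_y,\xi+S_{y'})$, uniformly in $\xi\in B_{R_1}$.

With $c_0=\det(2\pi\Gamma)^{-1/2}$, we obtain
$$
\mathbb EZ=k^{-p/2}\big(c_0|A|+o(1)\big),\qquad\mathbb EZ^2=k^{-p}\big(c_0^2|A|^2+o(1)\big).
$$
The errors tend to zero uniformly in $\xi$ and $A$ when we take $k$ large and then $\eta$ small. Since $|A|\ge\beta$, the ratio in (3) is eventually at least $1-\alpha$. ∎

### C.5 Joining the two directions

Start at $w^*$ at time $T$. Apply Lemma 3 and then Lemma 4(1) with backward steps. Except with probability $2\alpha+Te^{-c/\eta}$, this reaches a point of $B_R$ in $O(1/\eta)$ steps. The forward steps with the same labels carry that point to $w^*$. On the unit $\xi$-ball around it, their composition has Lipschitz constant $(1+O(\eta))^{O(1/\eta)}=O(1)$.

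Let $A_0\subset B_{R_1}$ be the $\xi$-ball of radius $\epsilon$ around this point. It is carried to within $O(\eta\epsilon)\le\epsilon$ of $w^*$, so it is good. Apply Lemma 5, in which $Q\le\frac ph\log_2\frac1\epsilon+O(1)$. Except with further probability $4\alpha/\delta+Te^{-c/\eta}$, we obtain a set $A\subset B_{R_1}$ with $|A|\ge\beta$ that is good at time $T-\tau$, where
$$
\tau\le(1+\delta)\frac ph\log_2\frac1\epsilon+O(1/\eta).
$$

The number $\tau$ of inputs read is a stopping time for the reversed sequence. Conditionally on the construction so far, $x^1,\dots,x^{T-\tau}$ are therefore independent with law $P$. If the constant $C$ in the theorem is large enough, there is time to apply Lemma 3 forward from $w^0$, followed by Lemma 4(1) up to time $T-\tau-k$. Except with probability $2\alpha+Te^{-c/\eta}$, the learner is then in $B_R$.

By Lemma 6, except with probability $\alpha$, some labels for the next $k$ inputs put the learner in $A$ at time $T-\tau$. As $A$ is good, $\mathcal E_T\le\epsilon$. The total failure probability is at most
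$$
5\alpha+\frac{4\alpha}\delta+3Te^{-c/\eta}\le\delta+3Te^{-c/\eta}.
$$
Decreasing $c$ and $\eta_0$ absorbs the factor 3. ∎

## D Proof of Theorem 2

**Part 1.** Take any $\delta'\in(0,1)$ with $(1+\delta')^{-3}\ge1-\delta$. By Proposition 2, there is a nondegenerate $w^\circ$ linked to $w^0$ and $w^*$ with $h\ge1/(1+\delta')$. Apply Theorem 1 with parameter $\delta'$ and
$$
\epsilon=2^{-T/((1+\delta')^3p)}.
$$
Its condition follows from $T\ge T/(1+\delta')+C/\eta_T$, which holds for large $T$ because $T\eta_T\to\infty$. Also $Te^{-c/\eta_T}\to0$ because $\eta_T\log T\to0$. The probability in part 1 thus has lower limit at least $1-\delta'$. Let $\delta'\to0$.

**Part 2.** For any inputs, $w^T$ takes at most $2^T$ values. The targets within $T^{-2/p}2^{-T/p}$ of one of these values have volume at most $|B_1|T^{-2}$. This is summable in $T$. The claim follows from the Borel–Cantelli lemma for the product of Lebesgue measure and the law of the inputs, together with Fubini's theorem. ∎

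## E Proof of Theorem 3

**The plan exists.** Step 2 of Algorithm 1 asks for $v^{t-1}=v^t-\lambda x^t$ with
$$
\lambda=\eta\Big(y^t-\varsigma\big(\langle v^t,x^t\rangle-\lambda\|x^t\|^2\big)\Big).
$$
By the intermediate value theorem there is a solution, which lies in $(0,\eta)$ if $y^t=1$ and in $(-\eta,0)$ if $y^t=0$. Each backward step therefore has the form
$$
v'=v+\mu z,\qquad z=\pm x^t,\qquad0\le\mu\le\eta,\qquad\langle v,z\rangle\le0 .
$$

**The plan is bounded.** Let $\mathcal V$ be the finite family of subspaces spanned by subsets of the pool, including $\{0\}$. Let $b>0$ be the least distance from a pool vector to a member of $\mathcal V$ that does not contain it. Define
$$
c_0=0,\qquad c_{j+1}=c_j+\frac{2(\eta+\sqrt{c_j})^2}{b^2},\qquad U(v)=\max_{V\in\mathcal V}\big\{\operatorname{dist}(v,V)^2+c_{\dim V}\big\}.
$$
We claim that $U(v')\le U(v)$. Let $V$, of dimension $j$, attain the maximum at $v'$. It suffices to show that $\operatorname{dist}(v,V)\ge\operatorname{dist}(v',V)$. This is clear if $z\in V$. Otherwise write $v'=u+u^\perp$ with $u\in V$ and $u^\perp\perp V$.

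- Comparing $V$ with $\{0\}$ gives $\|u\|^2\le c_j$. Since $\langle v',z\rangle\le\eta$, we get $\langle u^\perp,z\rangle\le\eta+\sqrt{c_j}$.
- Comparing $V$ with $V+\mathbb Rz$ gives $\langle u^\perp,z\rangle^2/\operatorname{dist}(z,V)^2\ge c_{j+1}-c_j$. Hence $\langle u^\perp,z\rangle^2\ge2(\eta+\sqrt{c_j})^2$.

Together these force $\langle u^\perp,z\rangle<0$. Then $\operatorname{dist}(v,V)^2\ge\|u^\perp\|^2-2\mu\langle u^\perp,z\rangle\ge\|u^\perp\|^2$, which proves the claim. So for every input sequence and every $t$,
$$
\|v^t\|^2\le U(v^t)\le U(w^*)\le\|w^*\|^2+c_d=:B^2 .
$$

**The learner approaches the plan.** Let $e^t=w^t-v^t$. Both trajectories use the same labels, so the mean value theorem gives
$$
e^t=\big(I-a_tx^t(x^t)^\top\big)e^{t-1},\qquad a_t=\eta\,\varsigma'(\zeta_t)\in(0,1],
$$
where $\zeta_t$ lies between $\langle w^{t-1},x^t\rangle$ and $\langle v^{t-1},x^t\rangle$. Hence
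$$
\|e^t\|^2\le\|e^{t-1}\|^2-a_t\langle x^t,e^{t-1}\rangle^2.\tag{4}
$$
In particular $\|e^t\|\le\|w^0\|+B$. It follows that $a_t\ge a_*:=\eta\,\varsigma'(\|w^0\|+2B)>0$.

The $a_t$ depend on future inputs, so we argue pathwise. By the law of large numbers, there is $m$ such that $\sum_{t=1}^mx^t(x^t)^\top\succeq I$ with probability at least $\frac12$. On this event put $J=\sum_{t=1}^ma_t\langle x^t,e^{t-1}\rangle^2$. The Cauchy–Schwarz inequality gives $\|e^t-e^0\|^2\le mJ$ for $t\le m$. Therefore
$$
\|e^0\|^2\le\sum_{t=1}^m\langle x^t,e^0\rangle^2\le\Big(\frac2{a_*}+2m^2\Big)J .
$$
By (4), $\|e^m\|^2\le(1-\kappa)\|e^0\|^2$, where $\kappa=(2/a_*+2m^2)^{-1}$.

The same argument applies to each of the $\lfloor T/m\rfloor$ consecutive windows of length $m$. The corresponding events depend on disjoint sets of inputs and so are independent. The error never increases, and $e^T=w^T-w^*$. We conclude that
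$$
\mathbb E\|w^T-w^*\|^2\le\big(\|w^0\|+B\big)^2\Big(1-\frac\kappa2\Big)^{\lfloor T/m\rfloor}.\qquad∎
$$
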